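\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Ls}{\mathcal L}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\px}{\partial_\xi}

\title[Sharp error estimates for Burgers' equation]{Deep learning error estimates for viscous Burgers' equation, uniform in time and optimal in the viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the loss of a physics-informed neural network controls its error for the viscous Burgers equation in two and three dimensions. The estimates of Akram, Gautam, Verma and Mohan require a large viscosity in the stationary case. In the non-stationary case their constant is a Gronwall exponential that depends on the network. For the same losses we prove estimates for every viscosity $\nu>0$, with polynomial constants that involve neither the network nor the final time. For bounded data, $\nu\le1$ and a network $u_N$ with loss at most $\varepsilon^2\le1$, the stationary $H^1$ error is $O(\nu^{-5/2}\varepsilon)$. The squared non-stationary energy error is $O(\nu^{-4}\varepsilon^2+\|u_N\|_{L^3(\Sigma)}^3)$, where $\Sigma$ is the lateral boundary. Both powers of $\nu$ are optimal. The cubic term can be dropped in two dimensions. In three dimensions it can neither be dropped nor be replaced by an $L^q$ norm with $q<3$.
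\end{abstract}
\maketitle

\noindent\textbf{MSC Classification (2020).} 65N15 $\cdot$ 65M15 $\cdot$ 68T07 $\cdot$ 35B25.

\section{Introduction}
The viscous Burgers equation is the standard model for the competition between nonlinear transport and diffusion. Its solutions form thin layers when the viscosity is small, which makes it a demanding test for numerical methods. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded domain that is convex or of class $C^2$. Put $\Gamma=\partial\Omega$, $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. With $\xi=(1,\dots,1)$ and $\px=\xi\cdot\nabla$, we consider
\begin{equation}\label{burg}
\B u:=\partial_tu-\nu\Delta u+u\,\px u=f\ \text{ in }Q,\qquad u=0\ \text{ on }\Sigma,\qquad u(0)=u_0,
\end{equation}
and its stationary version.

\subsection{Motivation}
A physics-informed neural network (PINN) \cite{RPK} is trained by making its residuals small. Akram, Gautam, Verma and Mohan \cite{AGVM} measure the residuals and the error by
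\begin{align*}
\Ls(u_N)&=\|\B u_N-f\|_{L^2(Q)}^2+\|u_N\|_{H^{1/2,1/4}(\Sigma)}^2+\|u_N(0)-u_0\|_{L^2(\Omega)}^2,\\
\E(w)&=\sup_{t\in[0,T]}\|w(t)\|_{L^2(\Omega)}^2+\nu\|\nabla w\|_{L^2(Q)}^2 .
\end{align*}
Their main result \cite[Theorem 5.1]{AGVM} states that $\Ls(u_N)\le\varepsilon^2$ implies $\E(u-u_N)\le C\varepsilon^2$. The constant produced by their proof contains the factor
\begin{equation}\label{oldconst}
\exp\Big\{C(\nu)\int_0^T\Big(\|\nabla u\|_{L^2}^{\frac4{4-d}}+\|\nabla z_N\|_{L^2}^{\frac4{4-d}}+\|z_N\|_{L^\infty}^2\Big)dt\Big\},
\end{equation}
where $z_N$ solves the heat equation with the boundary values of the error. This factor grows exponentially with $1/\nu$ and, under persistent forcing, with $T$. It also contains norms of the network that the loss does not control. The stationary estimate \cite[Theorem 3.4]{AGVM} assumes that $\nu$ is large compared with the force and that the network is bounded in $H^2(\Omega)$. Our aim is to find out which of these limitations belong to the equation.

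\subsection{Literature survey}
Residual estimates based on Gronwall's inequality were obtained for viscous conservation laws in \cite{MM} and for the Navier--Stokes equations in \cite{BTU,DJM}. The work \cite{MFDL} proves convergence under a compactness assumption on the networks. For linear equations, constants independent of the network are available in \cite{ZMM}, and losses with fractional boundary norms are analysed in \cite{BDPS,MK}. The recent paper \cite{GJK} treats the stationary form of \eqref{burg} in a square for small $\nu$. Its energy estimate requires a smooth inviscid limit satisfying a sign condition and a stability condition.

At fixed viscosity, the stability of exact solutions with large data is well understood. Uniqueness and exponential stability of steady states are proved in \cite{HS}, and exponential contraction in $L^1$ is proved in \cite{DR}. In one dimension, a viscous shock may relax at a rate that is exponentially small in $1/\nu$ \cite{KK}. We avoid such rates by using the diffusion in the directions orthogonal to $\xi$. The role of transverse diffusion is known from the study of large-time behaviour in the whole space \cite{EVZ} and of planar shock fronts \cite{Good}. We combine it with Nash's inequality \cite{Nash}, with Agmon's exponential weights \cite{Agmon}, and with a nonlinear variant of Hopf's extension of boundary data \cite{Hopf}.

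\subsection{Contributions}
Our main theorems hold for every $\nu>0$ and for the data considered in \cite{AGVM}, with constants that are polynomial in $\nu$, $1/\nu$ and the norms of the data. For simplicity we describe them here for bounded data and $\nu,\varepsilon\le1$. Then $C$ depends only on $\Omega$ and on the $L^\infty$ norms of the data.
\begin{itemize}
\item\textbf{Stationary estimate.} Every network with loss at most $\varepsilon^2$ has $H^1$ error at most $C\nu^{-5/2}\varepsilon$. No smallness of the force and no bound on the network are needed (Theorem \ref{thm:stat}).
\item\textbf{Non-stationary estimate.} For every $T$ and every network with $\Ls(u_N)\le\varepsilon^2$,
\[
\E(u-u_N)\le C\big(\nu^{-4}\varepsilon^2+\|u_N\|_{L^3(\Sigma)}^3\big).
\]
The last term can be omitted if $d=2$ (Theorem \ref{thm:main} and Corollary \ref{cor}).
\item\textbf{Optimality in the viscosity.} The factor $\nu^{-5/2}$ is attained in every domain, and so is $\nu^{-4}$ when $T\ge1/\nu$ (Theorems \ref{thm:low1} and \ref{thm:low2}).
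\item\textbf{Necessity of the cubic term.} If $d=3$, the loss and all the norms $\|u_N\|_{L^q(\Sigma)}$, $q<3$, can tend to zero while the energy error tends to infinity (Theorem \ref{thm:low3}). Thus the constant in \cite[Theorem 5.1]{AGVM} can be chosen independent of the network, for $\varepsilon\le1$, when $d=2$ but not when $d=3$.
\end{itemize}
As in \cite{AGVM}, the losses are exact integrals, and quadrature errors are not considered. We do not claim that the powers of $\nu$ are optimal for unbounded data or for $T\ll1/\nu$.

\section{Functional setting and mathematical framework}
This section fixes the notation and proves three lemmas that serve both the stationary and the non-stationary problem.

\subsection{Functional setting}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and we put $\rho(x)=\operatorname{dist}(x,\Gamma)$. Let
\[
H^{2,1}(Q)=L^2(0,T;H^2)\cap H^1(0,T;L^2),\qquad \W=L^2(0,T;H^1_0)\cap H^1(0,T;H^{-1}).
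\]
Recall that $H^{2,1}(Q)\subset C([0,T];H^1)$ and $\W\subset C([0,T];L^2)$. We abbreviate $L^q(0,T;X)$ to $L^qX$. The trace spaces carry the quotient norms
\[
\|g\|_{H^{1/2}(\Gamma)}=\inf_{G|_\Gamma=g}\|G\|_{H^1},\qquad
\|g\|_{H^{1/2,1/4}(\Sigma)}^2=\inf_{G|_\Sigma=g}\int_\R\big(\|\widehat G(\tau)\|_{H^1}^2+|\tau|\,\|\widehat G(\tau)\|^2\big)d\tau .
\]
In the second formula, $G$ is defined on $\Omega\times\R$ and $\widehat G$ is its Fourier transform in time. By the trace theorem \cite{LM,Cos}, this norm is equivalent to the usual norm of $L^2(0,T;H^{1/2}(\Gamma))\cap H^{1/4}(0,T;L^2(\Gamma))$. Reflection at $t=0$ and $t=T$ shows that the equivalence is uniform for $T\ge1$.

A \emph{network} is a feed-forward network of any size with $\tanh$ or sigmoid activation. Networks are smooth, and they approximate smooth functions in $C^2$ on compact sets \cite[Theorem 4.1]{Pinkus}. Hence they are dense in $H^2(\Omega)$ and in $H^{2,1}(Q)$. We use no other property of them.

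We use orthonormal coordinates $x=(s,x')$, where $s=\xi\cdot x/\sqrt d$ and $x'\in\xi^\perp\cong\R^{d-1}$. Thus $\px=\sqrt d\,\partial_s$, and we write $\Delta=\partial_s^2+\Delta'$. Fix an open ball $\omega\subset\xi^\perp$ that contains the projection of $\overline\Omega$. For $\varphi$ extended by zero outside $\Omega$, put
\[
P\varphi(x')=\int_\R\varphi(s,x')\,ds .
\]

Fix $p\in(d,\infty]$. The number $U>0$ will be a bound for the $L^p(\Omega)$ norm of the exact solution. We define a length, a weight and a norm by
\begin{equation}\label{defh}
h=\min\Big\{1,\ \nu,\ (\nu/U)^{\frac1{1-d/p}}\Big\},\qquad m=e^{\rho/h},\qquad \|\varphi\|_h^2=\nu\|\nabla\varphi\|^2+\nu h^{-2}\|\varphi\|^2 .
\end{equation}
The inequalities $h\le1$ and $h\le\nu$ are used without comment. \emph{Unless stated otherwise, the constants $C,c>0$ depend only on $\Omega$ and $p$.}

\subsection{Some useful inequalities}
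The domain is Lipschitz. Hence a strip $\{\rho<\rho_0\}$ is covered by finitely many charts, each a union of parallel segments $0<r<r_0$ issuing from $\Gamma$ on which $cr\le\rho\le r$. The one-dimensional Hardy and Sobolev inequalities on these segments give the standard estimates
\begin{align}
\|\varphi/\rho\|&\le C_H\|\nabla\varphi\|,&&\varphi\in H^1_0(\Omega),\label{hardy}\\
\|\varphi\|&\le C(\|\rho\varphi\|+\|\rho\nabla\varphi\|),&&\varphi\in H^1_{\rm loc}(\Omega),\label{hardy2}\\
\|\varphi/m\|^2&\le Ch\|\varphi\|_{H^1}^2,&&\varphi\in H^1(\Omega).\label{strip}
\end{align}
Since $m\ge1$, $|\nabla m|\le m/h$ and $\|1/m\|^2\le Ch$, we also have
\begin{equation}\label{L1}
\|\varphi\|_h\le C\|m\varphi\|_h,\qquad \nu h^{-2}\|\varphi\|_{L^1}\le C(\nu/h)^{1/2}\|m\varphi\|_h .
\end{equation}
Divide each line parallel to $\xi$ into intervals of length $l>0$ and apply the Poincar\'e--Wirtinger inequality on each of them. This gives Nash's inequality in the form
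\begin{equation}\label{nash}
\|v\|^2\le l^2\|\nabla v\|^2+l^{-1}\big\|P|v|\big\|_{L^2(\omega)}^2,\qquad v\in H^1_0(\Omega).
\end{equation}
Finally, let $\|u\|_{L^p}\le U$. By \eqref{defh}, $U\le\nu h^{-(1-d/p)}$. The H\"older, Gagliardo--Nirenberg and Young inequalities therefore give, for $\varphi\in H^1(\Omega)$ and $\theta>0$,
\begin{equation}\label{form}
\|u\varphi\|\le CU\|\varphi\|^{1-d/p}\|\varphi\|_{H^1}^{d/p}\le\theta\nu\|\nabla\varphi\|+C_\theta\nu h^{-1}\|\varphi\| .
\end{equation}

The first lemma takes the place of Gronwall's inequality. Its constants do not depend on the drift $b$.

\begin{Lemma}[Transverse diffusion]\label{lem:trans}
Let $b\in L^2H^1$ and $F\in L^1(Q)$. Suppose that $v\in\W$, or that $v\in H^1(Q)$ and $v\le0$ on $\Sigma$. Assume that, for a.e.\ $t$,
\begin{equation}\label{lin}
\langle\partial_tv,\varphi\rangle+\nu(\nabla v,\nabla\varphi)-(bv,\px\varphi)=\int_\Omega F\varphi\,dx\quad\text{for all }\varphi\in H^1_0\cap L^\infty .
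\end{equation}
Then, with $k(t)=C(\nu t)^{-(d-1)/4}e^{-c\nu t}$,
\begin{equation}\label{trans}
\|Pv_+(t)\|_{L^2(\omega)}\le Ce^{-c\nu t}\|v_+(0)\|+\int_0^tk(t-\tau)\|F_+(\tau)\|_{L^1}\,d\tau .
\end{equation}
If $v$, $b$ and $F$ do not depend on time, then
\begin{equation}\label{transstat}
\|Pv_+\|_{L^2(\omega)}\le C\nu^{-1}\|F_+\|_{L^1}.
\end{equation}
\end{Lemma}

\begin{proof}
Fix $t$, and let $0\le\phi_0\in C_c^\infty(\omega)$ have unit $L^2(\omega)$ norm. Put $\phi(\tau)=e^{\nu(t-\tau)\Delta'}\phi_0$, where $\Delta'$ carries Dirichlet conditions on $\partial\omega$. The spectral gap and the Gaussian bound for the heat kernel give
\[
\|\phi(0)\|_{L^2(\omega)}\le e^{-c\nu t},\qquad 0\le\phi(\tau)\le k(t-\tau).
\]
Regard $\phi$ as a smooth function on $\overline\Omega\times[0,t]$ that does not depend on $s$. Then $\px\phi=0$ and $\partial_\tau\phi+\nu\Delta\phi=0$.

Let $\beta_j(\sigma)=\min\{j\sigma_+,1\}$ and $B_j(\sigma)=\int_0^\sigma\beta_j$. We test \eqref{lin} with $\beta_j(v)\phi$ and use the chain rule. Since $B_j(v)$ has zero trace, $(\nabla B_j(v),\nabla\phi)=-(B_j(v),\Delta\phi)$. Hence the terms containing derivatives of $\phi$ cancel, and
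\[
\Big[\int_\Omega B_j(v)\phi\Big]_0^t+\nu\int_0^t\!\!\int_\Omega\beta_j'(v)|\nabla v|^2\phi
=\int_0^t\!\!\int_\Omega\big(bv\beta_j'(v)\px v+F\beta_j(v)\big)\phi .
\]
The term containing $b$ is at most $\sqrt d\,\|\phi_0\|_{L^\infty}\iint_{\{0<v<1/j\}}|b||\nabla v|$, which tends to zero as $j\to\infty$. Thus
\[
\int_\omega Pv_+(t)\,\phi_0\,dx'\le\int_\Omega v_+(0)\phi(0)\,dx+\int_0^t\!\!\int_\Omega F_+\phi .
\]
Taking the supremum over $\phi_0$ proves \eqref{trans}. Since $d\le3$,
\begin{equation}\label{kernel}
\|k\|_{L^1(0,\infty)}\le C\nu^{-1},\qquad\|k\|_{L^{4/3}(0,\infty)}\le C\nu^{-3/4}.
\end{equation}
Letting $t\to\infty$ gives \eqref{transstat}.
\end{proof}

\begin{Remark}[Comparison principle]\label{rem:comp}
Let $V_1,V_2\in H^{2,1}(Q)$ satisfy $\B V_1\le\B V_2$, with $V_1\le V_2$ on $\Sigma$ and at $t=0$. The lemma with $v=V_1-V_2$ and $b=(V_1+V_2)/2$ shows that $V_1\le V_2$. In the same way, \eqref{transstat} gives comparison for stationary $H^1$ solutions with integrable forces.
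\end{Remark}

In the next two lemmas, $u$ is any function with $\|u\|_{L^p}\le U$.

\begin{Lemma}[Damped linearization]\label{lem:form}
There is $K=K(\Omega,p)$ such that, for $\mu=K\nu h^{-2}$, the form
\[
a(\varphi,\psi)=\nu(\nabla\varphi,\nabla\psi)-(u\varphi,\px\psi)+\mu(\varphi,\psi)
\]
satisfies, for all $\varphi,\psi\in H^1(\Omega)$,
\[
a(\varphi,m^2\varphi)\ge\tfrac12\|m\varphi\|_h^2,\qquad|a(\varphi,m^2\psi)|\le C\|m\varphi\|_h\|m\psi\|_h .
\]
The same inequalities hold with $m$ replaced by $1$.
\end{Lemma}

\begin{proof}
Put $\Phi=m\varphi$, $\Psi=m\psi$ and $X=\nabla m/m$, so that $|X|\le1/h$. Then
\[
a(\varphi,m^2\psi)=\nu(\nabla\Phi-X\Phi,\nabla\Psi+X\Psi)-\big(u\Phi,\xi\cdot(\nabla\Psi+X\Psi)\big)+\mu(\Phi,\Psi).
\]
The upper bound follows from \eqref{form}. If $\Psi=\Phi$, the first term is at least $\nu\|\nabla\Phi\|^2-\nu h^{-2}\|\Phi\|^2$. By \eqref{form} with small $\theta$, the modulus of the second term is at most $\frac\nu2\|\nabla\Phi\|^2+C\nu h^{-2}\|\Phi\|^2$. It remains to take $K$ large. The same proof applies to the weight $1$.
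\end{proof}

The equation for the error involves the nonlinear form
\[
\N(w,\varphi)=\nu(\nabla w,\nabla\varphi)-\big(uw+\tfrac12w^2,\px\varphi\big).
\]
For $w,z\in H^1$ and $\varphi\in H^1_0\cap L^\infty$, put $v=w-z$ and $b=u+(w+z)/2$. An integration by parts gives
\begin{equation}\label{ident}
\N(w,\varphi)-a(z,\varphi)=\nu(\nabla v,\nabla\varphi)-(bv,\px\varphi)-\int_\Omega(\mu z-z\,\px z)\varphi\,dx .
\end{equation}
To allow large boundary values, we truncate their extension at a height proportional to $\nu/\rho$. With $\delta=(12\sqrt d\,C_H)^{-1}$, define
\[
\mathcal TZ=\max\big\{-\delta\nu/\rho,\ \min\{Z,\delta\nu/\rho\}\big\}.
\]

\begin{Lemma}[Truncated extension]\label{lem:trunc}
Let $w,z,Z\in H^1(\Omega)$ have the same trace $g$. Then $\zeta=\mathcal TZ$ belongs to $H^1(\Omega)$, has trace $g$, and satisfies
\begin{equation}\label{zeta}
\nu\|\nabla\zeta\|^2+\nu^{-1}\|\zeta\|_{L^4}^4\le C\big(\|Z\|_h^2+\|g\|_{L^3(\Gamma)}^3\big).
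\end{equation}
Moreover, $y=w-\zeta\in H^1_0(\Omega)$ satisfies
\begin{equation}\label{garding}
\begin{aligned}
\frac\nu8\big(\|\nabla w\|^2+\|\nabla y\|^2\big)\le\N(w,y)&+C\big(\|Z\|_h^2+\|z\|_h^2+\|g\|_{L^3(\Gamma)}^3\big)\\
&+C\nu h^{-3}\big\|P|w-z|\big\|_{L^2(\omega)}^2 .
\end{aligned}
\end{equation}
\end{Lemma}

\begin{proof}
Note that $H^{1/2}(\Gamma)\subset L^3(\Gamma)$. On almost every segment of a chart, $Z$ is absolutely continuous and takes the value $g$ at $r=0$. On such a segment,
\[
\zeta^4\le C\min\{|g|,\nu/r\}^4+C\min\{|Z-g|,\nu/r\}^4\le C\min\{|g|,\nu/r\}^4+C\nu^2\frac{|Z-g|^2}{r^2}.
\]
We have $\int_0^\infty\min\{|g|,\nu/r\}^4dr=\frac43\nu|g|^3$, and Hardy's inequality applies to the last term. On $\{\rho\ge\rho_0\}$ we have $\zeta^4\le C\nu^2Z^2$. Therefore
\[
\|\zeta\|_{L^4}^4\le C\nu\|g\|_{L^3(\Gamma)}^3+C\nu^2\|Z\|_{H^1}^2 .
\]
Where the truncation is active, $|\nabla\zeta|=\delta\nu/\rho^2=\zeta^2/(\delta\nu)$. Hence $|\nabla\zeta|\le|\nabla Z|+\zeta^2/(\delta\nu)$ a.e., and \eqref{zeta} follows. On almost every segment $Z$ is bounded, so $\zeta=Z$ near $r=0$. Thus $\zeta$ has trace $g$.

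Since $(y^2,\px y)=0$, we have
\[
\N(w,y)=\frac\nu2\big(\|\nabla w\|^2+\|\nabla y\|^2-\|\nabla\zeta\|^2\big)-\big(\zeta y+\tfrac12\zeta^2+uw,\px y\big).
\]
By \eqref{hardy}, Young's inequality and \eqref{form},
\begin{align*}
|(\zeta y,\px y)|&\le\sqrt d\,\delta\nu\|y/\rho\|\,\|\nabla y\|\le\tfrac\nu{12}\|\nabla y\|^2,\\
|(\tfrac12\zeta^2,\px y)|&\le\tfrac\nu{12}\|\nabla y\|^2+C\nu^{-1}\|\zeta\|_{L^4}^4,\\
|(uw,\px y)|&\le\tfrac\nu{12}\|\nabla y\|^2+\tfrac\nu4\|\nabla w\|^2+C_1\nu h^{-2}\|w\|^2 .
\end{align*}
Inequality \eqref{nash} for $w-z$, with $l=\theta h$ and $0<\theta\le1$, gives
\[
\nu h^{-2}\|w\|^2\le4\theta^2\nu\|\nabla w\|^2+4\|z\|_h^2+2\theta^{-1}\nu h^{-3}\big\|P|w-z|\big\|_{L^2(\omega)}^2 .
\]
We choose $\theta$ with $4C_1\theta^2\le1/8$ and use \eqref{zeta} to obtain \eqref{garding}.
\end{proof}

\section{Error estimates for stationary viscous Burgers equation}
For $f_\infty\in L^2(\Omega)$, consider
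\begin{equation}\label{stat}
-\nu\Delta u_\infty+u_\infty\px u_\infty=f_\infty\ \text{ in }\Omega,\qquad u_\infty=0\ \text{ on }\Gamma .
\end{equation}
There is a weak solution $u_\infty\in H^1_0(\Omega)$ with $\|\nabla u_\infty\|\le\nu^{-1}\|f_\infty\|_{H^{-1}}$; see \cite[Theorem 3.1]{AGVM}. By Remark \ref{rem:comp}, it is unique for every $\nu>0$ (compare \cite{HS}). The next lemma provides admissible values of $U$. The use of affine barriers is standard; see, for instance, \cite{DR}.

\begin{Lemma}\label{lem:Ustat}
We have $\|u_\infty\|_{L^6}\le C\nu^{-1}\|f_\infty\|$. If $f_\infty$ is bounded, then $\|u_\infty\|_{L^\infty}\le(1+\operatorname{diam}\Omega)\|f_\infty\|_{L^\infty}^{1/2}$.
\end{Lemma}

\begin{proof}
The first bound follows from Sobolev's inequality. Let $[s_-,s_+]$ be the range of $s$ on $\overline\Omega$. For $\kappa\ge0$, the affine functions
\begin{equation}\label{barrier}
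V_+=\kappa(1+s-s_-),\qquad V_-=-\kappa(1+s_+-s)
\end{equation}
satisfy $\pm V_\pm\ge\kappa$ and $\pm\B V_\pm\ge\kappa^2$. For $\kappa=\|f_\infty\|_{L^\infty}^{1/2}$, comparison gives $V_-\le u_\infty\le V_+$.
\end{proof}

\subsection{Minimization problem}
Following \cite{AGVM}, a network $u_\infty^N$ is trained by minimizing
\[
\Ls_\infty(u_\infty^N)=\|-\nu\Delta u_\infty^N+u_\infty^N\px u_\infty^N-f_\infty\|^2+\|u_\infty^N\|_{H^{1/2}(\Gamma)}^2 .
\]
We impose no constraint on the network, and we do not assume that it is a minimizer.

\subsection{Error estimates}
The next theorem removes both the largeness of $\nu$ and the $H^2$ bound from the corresponding part of \cite[Theorem 3.4]{AGVM}.

\begin{Theorem}\label{thm:stat}
Let $\nu>0$, $f_\infty\in L^2(\Omega)$ and $\|u_\infty\|_{L^p}\le U$, and let $h$ be given by \eqref{defh}. Every $u_\infty^N\in H^2(\Omega)$ with $\Ls_\infty(u_\infty^N)\le\varepsilon^2$ satisfies
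\[
\|u_\infty-u_\infty^N\|_{H^1}\le Ch^{-5/2}(\varepsilon+\varepsilon^2).
\]
In particular, if $f_\infty$ is bounded and $\nu,\varepsilon\le1$, then
\[
\|u_\infty-u_\infty^N\|_{H^1}\le C(1+\|f_\infty\|_{L^\infty})^{5/4}\,\nu^{-5/2}\varepsilon .
\]
\end{Theorem}

\begin{proof}
Let $w=u_\infty^N-u_\infty$ and $g=w|_\Gamma$, and let $R$ be the interior residual. Then $\|R\|\le\varepsilon$ and $\N(w,\varphi)=(R,\varphi)$ for $\varphi\in H^1_0$. Put $D^2=\nu h^{-1}\varepsilon^2$. Choose $G$ with trace $g$ and $\|G\|_{H^1}\le2\varepsilon$. The function $Z=G/m^2$ has trace $g$, and \eqref{strip} gives $\|mZ\|_h\le CD$.

By Lemma \ref{lem:form} and the Lax--Milgram theorem, there is $z\in Z+H^1_0$ with $a(z,\varphi)=0$ for all $\varphi\in H^1_0$. Taking $\varphi=m^2(z-Z)$ gives $\|mz\|_h\le C\|mZ\|_h\le CD$. By \eqref{L1},
\[
\|Z\|_h+\|z\|_h\le CD,\qquad\mu\|z\|_{L^1}\le C\frac\nu h\varepsilon,\qquad\|z\,\px z\|_{L^1}\le C\frac h\nu\|z\|_h^2\le C\varepsilon^2 .
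\]
By \eqref{ident}, $v=w-z\in H^1_0$ is a stationary solution of \eqref{lin} with $F=R+\mu z-z\,\px z$. Applying \eqref{transstat} to $v$ and $-v$, we find
\[
\big\|P|v|\big\|_{L^2(\omega)}\le Ch^{-1}(\varepsilon+\varepsilon^2).
\]
For $y=w-\mathcal TZ$ we have $\N(w,y)=(R,y)\le\frac\nu8\|\nabla y\|^2+C\nu^{-1}\varepsilon^2$. Also $\|g\|_{L^3(\Gamma)}\le C\varepsilon$. Hence \eqref{garding} yields
\[
\nu\|\nabla w\|^2\le C\big(\nu^{-1}\varepsilon^2+D^2+\varepsilon^3+\nu h^{-5}(\varepsilon+\varepsilon^2)^2\big)\le C\nu h^{-5}(\varepsilon+\varepsilon^2)^2 .
\]
Since $\|w\|\le C(\|\nabla w\|+\|g\|_{L^2(\Gamma)})$, the first assertion follows. For the second, take $p=\infty$ and use Lemma \ref{lem:Ustat}.
\end{proof}

\begin{Remark}
Let $\Gamma$ be of class $C^2$. Suppose that the boundary residual is measured only in $L^2(\Gamma)$, and that $\|u_\infty^N\|_{H^2}\le M$. Interpolation gives $\|g\|_{H^{1/2}(\Gamma)}\le CM^{1/3}\varepsilon^{2/3}$, so the theorem applies with $\varepsilon+CM^{1/3}\varepsilon^{2/3}$ in place of $\varepsilon$. Thus the rate $\varepsilon^{2/3}$ of \cite[Theorem 3.4]{AGVM} also holds for every viscosity.
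\end{Remark}

\section{Solvability and bounds for the non-stationary problems}
From now on, $u_0\in H^1_0(\Omega)$ and $f\in L^2(Q)$. Then \eqref{burg} has a unique strong solution $u\in H^{2,1}(Q)$ \cite[Theorem 4.6]{AGVM}.

\subsection{Bounds for the global solution}
We first record values of $U$ that depend on $T$ only through the norms of the data.

\begin{Lemma}\label{lem:U}
We have $\sup_t\|u(t)\|_{L^6}^2\le\|u_0\|_{L^6}^2+C\nu^{-1}\|f\|_{L^2(Q)}^2$. If the data are bounded, then
\[
\|u\|_{L^\infty(Q)}\le(1+\operatorname{diam}\Omega)\,\kappa,\qquad\kappa=\max\big\{\|u_0\|_{L^\infty},\|f\|_{L^\infty(Q)}^{1/2}\big\}.
\]
\end{Lemma}

\begin{proof}
The first estimate is similar to one in the proof of \cite[Theorem 4.6]{AGVM}. By the Sobolev and Agmon inequalities, $u\in L^\infty L^6\cap L^4L^\infty$, so $u^5\in L^2(Q)$. Testing with $u^5$ eliminates the convective term and gives
\[
\frac16\frac d{dt}\|u\|_{L^6}^6+\frac{5\nu}9\|\nabla(u^3)\|^2\le\|f\|\,\|u^3\|_{L^6}\|u\|_{L^6}^2\le\frac{5\nu}9\|\nabla(u^3)\|^2+\frac C\nu\|f\|^2\|u\|_{L^6}^4 .
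\]
Integrating this differential inequality proves the first bound. The second follows by comparison with \eqref{barrier}.
\end{proof}

\subsection{A damped problem with non-homogeneous boundary data}
The operator $\mathcal T$ acts pointwise. We therefore need an extension whose time derivative is controlled in a weighted $L^2$ space. We obtain it by smoothing in time at the scale $\rho^2/\nu$.

\begin{Lemma}\label{lem:lift}
Let $\|g\|_{H^{1/2,1/4}(\Sigma)}\le\varepsilon$ and $D^2=\nu h^{-1}\varepsilon^2$. There is $Z\in C([0,T];L^2)\cap L^2H^1$ with trace $g$ such that
\[
\sup_t\|mZ(t)\|^2+\int_0^T\big(\|mZ\|_h^2+\nu^{-1}\|\rho m\,\partial_tZ\|^2\big)dt\le CD^2 .
\]
\end{Lemma}

\begin{proof}
Take an extension $G$ of $g$ to $\Omega\times\R$ with norm at most $2\varepsilon$. Put $G_1=G/m$ and
\[
J(x,\tau)^2=\nu|\nabla\widehat G_1|^2+(\nu h^{-2}+|\tau|)|\widehat G_1|^2 .
\]
By \eqref{strip}, $\iint J^2\,dx\,d\tau\le CD^2$. Define $Y$ and $Z$ by
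\[
\widehat Y(x,\tau)=e^{-|\tau|\rho(x)^2/\nu}\,\widehat G_1(x,\tau),\qquad Z=Y/m .
\]
For each $\tau$, the factor relating $\widehat Z$ to $\widehat G$ is Lipschitz in $x$ and equals $1$ on $\Gamma$. So these two functions have the same trace. Using $\sigma e^{-\sigma^2/2}\le1$ with $\sigma=\rho(|\tau|/\nu)^{1/2}$, we get
\[
\nu^{1/2}\big(|\nabla\widehat Y|+h^{-1}|\widehat Y|\big)+\nu^{-1/2}\rho|\tau||\widehat Y|\le Ce^{-|\tau|\rho^2/(2\nu)}J .
\]
Plancherel's theorem gives the bound for the time integral. Since $\int_\R e^{-|\tau|\rho^2/\nu}d\tau=2\nu/\rho^2$, the Cauchy--Schwarz inequality also gives
\[
\rho(x)\int_\R\big(|\widehat Y|+|\nabla\widehat Y|\big)(x,\tau)\,d\tau\le C\|J(x,\cdot)\|_{L^2(\R)} .
\]
By Fourier inversion and dominated convergence, $\rho Y(t)$ and $\rho\nabla Y(t)$ are continuous in $t$ with values in $L^2(\Omega)$, and their norms are at most $CD$. By \eqref{hardy2}, the same is true of $Y(t)=mZ(t)$.
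\end{proof}

By \eqref{hardy}, $\partial_tZ\in L^2H^{-1}$, and the duality pairing is given by integration. Now suppose that $\sup_t\|u(t)\|_{L^p}\le U$, and form $a$ and $\N$ with $u=u(t)$.

\begin{Lemma}\label{lem:damp}
For $Z$ as in Lemma \ref{lem:lift}, there is $z\in Z+\W$ such that $\langle\partial_tz,\varphi\rangle+a(z,\varphi)=0$ for a.e.\ $t$ and all $\varphi\in H^1_0$, and
\[
\sup_t\|mz(t)\|^2+\int_0^T\|mz\|_h^2\,dt\le CD^2 .
\]
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:form}, $a$ is bounded and coercive, uniformly in $t$. Lions' theorem \cite[Chapter 3]{LM} provides $q\in\W$ with $q(0)=0$ and
\[
\langle\partial_tq,\varphi\rangle+a(q,\varphi)=-\langle\partial_tZ,\varphi\rangle-a(Z,\varphi),\qquad\varphi\in H^1_0 .
\]
We take $\varphi=m^2q$ and use Lemma \ref{lem:form} and \eqref{hardy}:
\[
\frac12\frac d{dt}\|mq\|^2+\frac12\|mq\|_h^2\le C\big(\nu^{-1/2}\|\rho m\,\partial_tZ\|+\|mZ\|_h\big)\|mq\|_h .
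\]
Young's inequality and integration in time give the assertion for $z=Z+q$.
\end{proof}

\section{Error estimates for non-stationary viscous Burgers equation}
We now prove the main result. The solution $z$ of the damped problem is used to estimate the line integrals of the error. The truncated extension $\mathcal TZ$ is then used for the energy estimate.

\begin{Theorem}\label{thm:main}
Let $\nu,T>0$, $u_0\in H^1_0(\Omega)$ and $f\in L^2(Q)$. Let $\sup_t\|u(t)\|_{L^p}\le U$, and let $h$ be given by \eqref{defh}. Every $u_N\in H^{2,1}(Q)$ with $\Ls(u_N)\le\varepsilon^2$ satisfies
\begin{equation}\label{main}
\E(u-u_N)\le C\nu h^{-5}(\varepsilon^2+\varepsilon^4)+C\|u_N\|_{L^3(\Sigma)}^3,
\end{equation}
where $C$ depends only on $\Omega$ and $p$. If $u_N=0$ on $\Sigma$, the term $\varepsilon^4$ can be omitted.
\end{Theorem}

By Lemma \ref{lem:U}, one can always take $p=6$. So the bound on $u$ is not an additional hypothesis.

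\begin{proof}
Let $w=u_N-u$, $g=u_N|_\Sigma$ and $R=\B u_N-f$. Then $g\in L^3(\Sigma)$ and
\begin{equation}\label{err}
(\partial_tw,\varphi)+\N(w,\varphi)=(R,\varphi),\qquad\varphi\in H^1_0 .
\end{equation}
Let $D$, $Z$ and $z$ be as in Lemmas \ref{lem:lift} and \ref{lem:damp}. By \eqref{L1} and $m\ge1$, the bounds in those lemmas also hold without the weight $m$.

\smallskip
\noindent\textbf{Step 1: line integrals.} By \eqref{ident}, $v=w-z\in\W$ satisfies \eqref{lin} with $b=u+(w+z)/2\in L^2H^1$ and $F=F_1+F_2$, where
\[
F_1=R+\mu z,\qquad F_2=-z\,\px z .
\]
We have $\|v(0)\|\le\varepsilon+CD\le CD$. By \eqref{L1},
\[
\|F_1\|_{L^2L^1}\le C\varepsilon+C(\nu/h)^{1/2}D\le C\nu h^{-1}\varepsilon .
\]
Moreover, $\|z\|_{L^4L^2}^2\le\|z\|_{L^\infty L^2}\|z\|_{L^2L^2}\le Ch\nu^{-1/2}D^2$ and $\|\nabla z\|_{L^2L^2}\le C\nu^{-1/2}D$. Hence
\[
\|F_2\|_{L^{4/3}L^1}\le C\|z\|_{L^4L^2}\|\nabla z\|_{L^2L^2}\le Ch^{1/2}\nu^{-3/4}D^2 .
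\]
We apply \eqref{trans} to $v$ and $-v$ and take the norm in $L^2(0,T)$. Young's inequalities $L^1*L^2\subset L^2$ and $L^{4/3}*L^{4/3}\subset L^2$, together with \eqref{kernel}, give
\begin{equation}\label{step1}
\begin{aligned}
\big\|P|v|\big\|_{L^2(\omega\times(0,T))}&\le C\big(\nu^{-1/2}\|v(0)\|+\nu^{-1}\|F_1\|_{L^2L^1}+\nu^{-3/4}\|F_2\|_{L^{4/3}L^1}\big)\\
&\le C\big(h^{-1/2}\varepsilon+h^{-1}\varepsilon+(\nu h)^{-1/2}\varepsilon^2\big)\le Ch^{-1}(\varepsilon+\varepsilon^2).
\end{aligned}
\end{equation}

\smallskip
\noindent\textbf{Step 2: energy.} Put $\zeta(t)=\mathcal TZ(t)$ and $y=w-\zeta$. The truncation levels do not depend on time. Therefore $\zeta\in C([0,T];L^2)$, $|\zeta|\le|Z|$ and $|\partial_t\zeta|\le|\partial_tZ|$. Together with Lemma \ref{lem:trunc} and \eqref{hardy}, this shows that $y\in\W$. Taking $\varphi=y$ in \eqref{err}, we obtain
\begin{align*}
\frac12\frac d{dt}\|y\|^2+\N(w,y)&=(R,y)-\int_\Omega y\,\partial_t\zeta\,dx\\
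&\le\frac\nu8\|\nabla y\|^2+\frac C\nu\big(\|R\|^2+\|\rho\,\partial_tZ\|^2\big).
\end{align*}
We insert \eqref{garding} and integrate in time. Since $\|y(0)\|\le CD$, estimate \eqref{step1} and Lemmas \ref{lem:lift} and \ref{lem:damp} give
\[
\sup_t\|y(t)\|^2+\nu\|\nabla w\|_{L^2(Q)}^2\le C\big(D^2+\nu^{-1}\varepsilon^2+\|g\|_{L^3(\Sigma)}^3+\nu h^{-5}(\varepsilon+\varepsilon^2)^2\big).
\]
Both $D^2$ and $\nu^{-1}\varepsilon^2$ are at most $\nu h^{-5}\varepsilon^2$, and $\|w(t)\|\le\|y(t)\|+CD$. This proves \eqref{main}. If $g=0$, we may take $Z=z=0$. Then $F_2=0$, and the term $\varepsilon^2$ is absent from \eqref{step1}.
\end{proof}

\begin{Corollary}\label{cor}
In Theorem \ref{thm:main}, let $\varepsilon\le1$. Suppose that one of the following conditions holds:
\begin{itemize}
\item[(a)] $d=2$;
\item[(b)] $d=3$ and $\|u_N\|_{L^3(\Sigma)}^3\le\varepsilon^2$;
\item[(c)] $d=3$ and $\|u_N\|_{L^\infty(\Sigma)}\le\varepsilon^{-2}$.
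\end{itemize}
Then $\E(u-u_N)\le C\nu h^{-5}\varepsilon^2$. For bounded data and $\nu\le1$, with $\kappa$ as in Lemma \ref{lem:U},
\[
\E(u-u_N)\le C(1+\kappa)^5\,\nu^{-4}\varepsilon^2 .
\]
\end{Corollary}

\begin{proof}
Let $Z$ be the extension of $u_N|_\Sigma$ given by Lemma \ref{lem:lift} for the parameters $\nu=h=1$. We apply the trace inequality $W^{1,1}(\Omega)\to L^1(\Gamma)$ to $|Z|^{2+2/d}$, and then the Gagliardo--Nirenberg inequality:
\[
\int_\Gamma|Z|^{2+2/d}\le C\|Z\|_{L^{2+4/d}}^{1+2/d}\|Z\|_{H^1}\le C\|Z\|^{2/d}\|Z\|_{H^1}^2 .
\]
Integration in time gives $\|u_N\|_{L^{2+2/d}(\Sigma)}\le C\varepsilon$. So the cubic term in \eqref{main} is at most $C\varepsilon^3$ if $d=2$, and at most $C\varepsilon^{8/3}\|u_N\|_{L^\infty(\Sigma)}^{1/3}$ if $d=3$. In all three cases it is at most $C\varepsilon^2$, and $\nu h^{-5}\ge1$. For the last assertion, take $p=\infty$ and use Lemma \ref{lem:U}.
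\end{proof}

\begin{Remark}
Condition (b) amounts to adding $\int_\Sigma|u_N|^3$ to the loss. Even without (b) or (c), Theorem \ref{thm:main} implies the three-dimensional estimate of \cite{AGVM}. Indeed, $\int_\Gamma|\varphi|^3\le C\|\varphi\|^{1/2}\|\varphi\|_{H^1}^{5/2}$. For the function $z_N$ in \eqref{oldconst}, H\"older's inequality and \cite[Lemma 4.7]{AGVM} then give
\[
\|u_N\|_{L^3(\Sigma)}^3\le C\|z_N\|_{L^\infty L^2}^{1/2}\|z_N\|_{L^2H^1}^{3/2}\|z_N\|_{L^4H^1}\le C(\nu,T)\,\varepsilon^2\|z_N\|_{L^4H^1}.
\]
The exponential dependence on $z_N$ is thus replaced by a linear one.
\end{Remark}

\subsection{Stability}
The stability estimate \cite[Theorem 5.4]{AGVM} improves in the same way.

\begin{Theorem}
For $i=1,2$, let $u_i$ solve \eqref{burg} with data $(u_{i,0},f_i)$, and let $\sup_t\|u_i(t)\|_{L^p}\le U$. Let $u_{N_i}$ have loss at most $\varepsilon^2\le1$ for these data. Then
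\[
\E(u_{N_1}-u_{N_2})\le C\nu h^{-5}\big(\varepsilon^2+\|u_{1,0}-u_{2,0}\|^2+\|f_1-f_2\|_{L^2(Q)}^2\big)+C\sum_{i=1}^2\|u_{N_i}\|_{L^3(\Sigma)}^3 .
\]
The last sum can be omitted if $d=2$.
\end{Theorem}

\begin{proof}
Regard $u_2$ as a trial function for the first problem. It vanishes on $\Sigma$, and its loss is $\|u_{1,0}-u_{2,0}\|^2+\|f_1-f_2\|_{L^2(Q)}^2$. Theorem \ref{thm:main} and Corollary \ref{cor} therefore bound $\E(u_1-u_2)$ and $\E(u_i-u_{N_i})$. The triangle inequality for the norm $\E^{1/2}$ completes the proof.
\end{proof}

\section{Examples showing optimality}
We construct the examples in $H^2(\Omega)$ or $H^{2,1}(Q)$. The losses, the errors and the boundary $L^q$ norms with $q\le3$ are continuous on these spaces. By density, the examples then carry over to networks.

\subsection{Stationary case}
The example is a standing shock whose front is slightly bent by a small residual.

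\begin{Theorem}\label{thm:low1}
There are $C_0,c>0$, depending only on $\Omega$, with the following property. For each $\nu\in(0,1]$ there is a smooth force with $\|f_\infty\|_{L^\infty}\le C_0$ and $\|u_\infty\|_{L^\infty}\le1$ such that, for all sufficiently small $\varepsilon>0$, some network satisfies
\[
\Ls_\infty(u_\infty^N)\le\varepsilon^2,\qquad\|u_\infty-u_\infty^N\|_{H^1}\ge c\,\nu^{-5/2}\varepsilon .
\]
\end{Theorem}

\begin{proof}
After a translation, $\Omega$ contains a closed cylinder $\mathcal C=[-l,l]\times\overline{B'}$, where $B'$ is a ball in $\xi^\perp$. Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathcal C$. The function $H(\theta,s)=-\theta\tanh(\theta s/(2\nu))$ satisfies $\nu H_{ss}=HH_s$. Put $b(x)=H(\chi(x),s)$ and $u_\infty=b/\sqrt d$. Then $u_\infty$ solves \eqref{stat} with
\[
\sqrt d\,f_\infty=-\nu\big(H_{\theta\theta}|\nabla\chi|^2+2H_{\theta s}\partial_s\chi+H_\theta\Delta\chi\big)+HH_\theta\,\partial_s\chi .
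\]
Here $H_\theta=-j(\theta s/(2\nu))$ with $j(\sigma)=(\sigma\tanh\sigma)'$. Since $j$ and $j'$ are bounded, $H_\theta$, $\nu H_{\theta\theta}$ and $\nu H_{\theta s}$ are bounded on $\Omega$ uniformly in $\nu$. Hence so is $f_\infty$.

The linearization of $\B$ at $u_\infty$ is $L\psi=\partial_t\psi-\nu\Delta\psi+\partial_s(b\psi)$. On $\mathcal C$, the function $b$ depends only on $s$, and
\[
\Pi(s):=-\tfrac12b'(s)=\frac1{4\nu}\operatorname{sech}^2\frac s{2\nu}\qquad\text{satisfies}\qquad\nu\Pi'=b\,\Pi .
\]
Fix $\vartheta\in C_c^\infty(-l,l)$ with $\vartheta=1$ on $[-l/2,l/2]$. For a smooth function $\eta(x',t)$ with compact support in $x'\in B'$, put
\begin{equation}\label{psi}
\gamma=(\partial_t-\nu\Delta')\eta,\qquad\psi_0=\eta\,\Pi+\tfrac12\gamma,\qquad\psi=\vartheta(s)\psi_0 .
\end{equation}
On $\mathcal C$, the terms concentrated at the shock cancel:
\[
L\psi_0=\gamma\,\Pi+\tfrac12\gamma b'+\tfrac12(\partial_t-\nu\Delta')\gamma=\tfrac12(\partial_t-\nu\Delta')\gamma .
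\]
Now let $\eta\ne0$ be fixed and independent of $t$. Then $\gamma=O(\nu)$ and $L\psi_0=O(\nu^2)$. On the support of $\vartheta'$, both $\psi_0$ and $\partial_s\psi_0$ are $O(\nu)$. For $|s|\le l/2$ we have $\partial_s\psi=\eta\,\Pi'$. Therefore
\begin{equation}\label{psiest}
|L\psi|\le C\nu,\qquad\|\nabla\psi\|^2\ge c\,\nu^{-3}\|\eta\|_{L^2(B')}^2 .
\end{equation}
The function $u_\infty+\alpha\psi$ vanishes on $\Gamma$, and its residual is $\alpha L\psi+\alpha^2\psi\,\px\psi$. Take $\alpha=c_1\varepsilon/\nu$ with a small $c_1=c_1(\Omega)$. If $\varepsilon$ is small enough, depending on $\nu$, the loss is at most $\varepsilon^2/2$. The $H^1$ error is at least $c\,\nu^{-5/2}\varepsilon$. Approximation by networks completes the proof.
\end{proof}

\subsection{Non-stationary case}
Bending the same shock slowly shows that $\nu^{-4}$ is the best factor that is uniform in $T$.

\begin{Theorem}\label{thm:low2}
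Let $\nu\in(0,1]$ and $T\ge1/\nu$. Let $f=f_\infty$ and $u_0=u_\infty$ be the bounded functions constructed above. For all sufficiently small $\varepsilon>0$, some network satisfies
\[
\Ls(u_N)+\|u_N\|_{L^3(\Sigma)}^3\le\varepsilon^2,\qquad\E(u-u_N)\ge c\,\nu^{-4}\varepsilon^2,
\]
where $c>0$ depends only on $\Omega$.
\end{Theorem}

\begin{proof}
Here $u(t)=u_\infty$. In \eqref{psi}, take $\eta=\eta_0(x',\nu t)$ with a fixed nonzero $\eta_0\in C_c^\infty(B'\times(0,1))$. Again $\gamma=O(\nu)$ and $L\psi_0=O(\nu^2)$, so \eqref{psiest} holds at every time. Since $\psi$ is supported in $0<t<1/\nu$,
\[
\|L\psi\|_{L^2(Q)}^2\le C\nu,\qquad\nu\|\nabla\psi\|_{L^2(Q)}^2\ge c\,\nu^{-3}.
\]
The function $u+\alpha\psi$ has the exact initial and boundary values. For $\alpha=c_1\nu^{-1/2}\varepsilon$ and small $\varepsilon$, its loss is at most $\varepsilon^2/2$, while $\E(\alpha\psi)\ge c\,\nu^{-4}\varepsilon^2$. We conclude by density.
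\end{proof}

The last example is a thin outflow layer. Its dissipation is at least a fixed multiple of the cubic term in \eqref{main}.

\begin{Theorem}\label{thm:low3}
Let $d=3$, $\nu,T>0$, $f=0$ and $u_0=0$, so that $u=0$. There is a sequence of networks $u_{N_j}$ such that
\[
\Ls(u_{N_j})\to0,\qquad\|u_{N_j}\|_{L^q(\Sigma)}\to0\ \text{ for all }1\le q<3,\qquad\E(u-u_{N_j})\to\infty .
\]
Moreover, $\E(u-u_{N_j})\ge c\,\|u_{N_j}\|_{L^3(\Sigma)}^3$, where $c>0$ depends only on $\Omega$.
\end{Theorem}

\begin{proof}
\textbf{Step 1: a boundary point.} There are $x_0\in\Gamma$, a unit vector $n$ with $\xi\cdot n>0$, and $R_0>0$ such that
\[
B(x_0-R_0n,R_0)\subset\Omega\subset\{\ell>0\},\qquad\text{where }\ell(x)=(x_0-x)\cdot n .
\]
If $\Gamma$ is of class $C^2$, take a point at which $\xi\cdot x$ is maximal. If $\Omega$ is convex, translate a closed ball contained in $\Omega$ in the direction $\xi$ until it first touches $\Gamma$, at a point $x_0$. A supporting plane at $x_0$ is tangent to the ball, and we let $n$ be its outer normal. Then $\xi\cdot n>0$, because $x_0-\sigma\xi\in\Omega$ for some $\sigma>0$. In both cases, the inner ball gives $\ell(x)\le|x-x_0|^2/(2R_0)$ on $\Gamma$.

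\smallskip
\noindent\textbf{Step 2: solutions with small loss.} Fix $\phi\in C_c^\infty(B(0,1)\times(0,1))$ with $0\le\phi\le1$ and $\phi=1$ on $B(0,\frac12)\times(\frac13,\frac23)$. For small $r>0$, put
\[
A=r^{-4/3}\log(1/r),\qquad G(x,t)=A\,\phi\big((x-x_0)/r,\ t/r^2\big).
\]
There is $W\in H^{2,1}(Q)$ with $\B W=0$, $W=G$ on $\Sigma$ and $W(0)=0$. To see this, let $\Lambda\in C^1(\R)$ be globally Lipschitz with $\Lambda(\sigma)=\sigma^2/2$ for $|\sigma|\le A$. Send $V\in L^2(Q)$ to the solution $W\in G+\W$ of $\partial_tW-\nu\Delta W=-\px\Lambda(V)$, $W(0)=0$. This map is a contraction in $L^2(Q)$ with an exponential weight in time. At its fixed point the right-hand side is in $L^2(Q)$, so $W\in H^{2,1}(Q)$. Testing with $(\pm W-A)_+$ shows that $|W|\le A$, and hence $\B W=0$.

By scaling,
\begin{equation}\label{scal}
\Ls(W)=\|G\|_{H^{1/2,1/4}(\Sigma)}^2\le CA^2r^3,\qquad\|W\|_{L^q(\Sigma)}^q\le CA^qr^4 .
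\end{equation}
As $r\to0$, the first quantity tends to zero, and so does the second if $q<3$.

\smallskip
\noindent\textbf{Step 3: the dissipation.} Put $\lambda=\xi\cdot n/(2\nu)$ and $\Phi=\big(\frac1{2A}+\lambda\ell\big)^{-1}$. Then $\nabla\Phi=\lambda\Phi^2n$ and $\Delta\Phi=2\lambda^2\Phi^3$, so $\B\Phi=0$. For small $r$ we have $\lambda Ar^2\le R_0$. Then $\Phi\ge A$ on $\Gamma\cap B(x_0,r)$ by Step 1, and comparison gives $W\le\Phi$ in $Q$. In particular, $W\le A/2$ wherever $\ell=\ell_*:=2/(\lambda A)$.

Note that $r^2\ll\ell_*\ll r$ as $r\to0$. Let $\ell(\bar x)=0$ and $|\bar x-x_0|<r/4$. For small $r$, the point $\bar x-\ell_*n$ lies in the inner ball. The ray from this point in the direction $n$ first meets $\Gamma$ after a distance of at most $\ell_*$, at a point of $B(x_0,r/2)$. For a.e.\ $t\in(r^2/3,2r^2/3)$, the function $W(t)\in H^2(\Omega)\subset C(\overline\Omega)$ therefore increases by at least $A/2$ along this segment. By the Cauchy--Schwarz inequality, for a.e.\ $\bar x$ the integral of $|\nabla W|^2$ over the segment is at least $A^2/(4\ell_*)=\lambda A^3/8$. Integration over $\bar x$ and $t$ gives
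\[
\E(W)\ge\nu\cdot\frac{\lambda A^3}8\cdot\frac{\pi r^2}{16}\cdot\frac{r^2}3=c\,A^3r^4=c\log^3(1/r).
\]
Here $c$ depends only on $\Omega$, since $\nu\lambda=\xi\cdot n/2$. Thus $\E(W)\to\infty$, and $\E(W)\ge c\|W\|_{L^3(\Sigma)}^3$ by \eqref{scal}. It remains to take $r_j\to0$ and to approximate each $W$ closely enough in $H^{2,1}(Q)$ by a network.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Agmon} S. Agmon, \emph{Lectures on exponential decay of solutions of second-order elliptic equations}, Princeton University Press, 1982.
\bibitem{AGVM} W. Akram, S. Gautam, D. Verma, and M. T. Mohan, \emph{Error estimates for viscous Burgers' equation using deep learning method}, arXiv:2502.19392.
\bibitem{BTU} A. Biswas, J. Tian, and S. Ulusoy, \emph{Error estimates for deep learning methods in fluid dynamics}, Numer. Math. \textbf{151} (2022), 753--777.
\bibitem{BDPS} A. Bonito, R. DeVore, G. Petrova, and J. W. Siegel, \emph{Convergence and error control of consistent PINNs for elliptic PDEs}, arXiv:2406.09217.
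\bibitem{Cos} M. Costabel, \emph{Boundary integral operators for the heat equation}, Integral Equations Operator Theory \textbf{13} (1990), 498--552.
\bibitem{DJM} T. De Ryck, A. D. Jagtap, and S. Mishra, \emph{Error estimates for physics-informed neural networks approximating the Navier--Stokes equations}, IMA J. Numer. Anal. \textbf{44} (2024), 83--119.
\bibitem{DR} A. Djurdjevac and T. Rosati, \emph{Synchronisation for scalar conservation laws via Dirichlet boundary}, arXiv:2211.05814.
\bibitem{EVZ} M. Escobedo, J. L. V\'azquez, and E. Zuazua, \emph{A diffusion-convection equation in several space dimensions}, Indiana Univ. Math. J. \textbf{42} (1993), 1413--1440.
\bibitem{GJK} G.-M. Gie, C.-Y. Jung, and J. Kim, \emph{Finite volume neural networks for viscous Burgers equations in a square domain}, arXiv:2612.02232.
\bibitem{Good} J. Goodman, \emph{Stability of viscous scalar shock fronts in several dimensions}, Trans. Amer. Math. Soc. \textbf{311} (1989), 683--695.
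\bibitem{HS} A. T. Hill and E. S\"uli, \emph{Dynamics of a nonlinear convection-diffusion equation in multidimensional bounded domains}, Proc. Roy. Soc. Edinburgh Sect. A \textbf{125} (1995), 439--448.
\bibitem{Hopf} E. Hopf, \emph{Ein allgemeiner Endlichkeitssatz der Hydrodynamik}, Math. Ann. \textbf{117} (1941), 764--775.
\bibitem{KK} G. Kreiss and H.-O. Kreiss, \emph{Convergence to steady state of solutions of Burgers' equation}, Appl. Numer. Math. \textbf{2} (1986), 161--179.
\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-homogeneous boundary value problems and applications}, Vols. I and II, Springer, 1972.
\bibitem{MK} Shiv Mishra and A. Khan, \emph{A priori error analysis of consistent PINNs for parabolic PDEs}, arXiv:2506.17614.
\bibitem{MM} Siddhartha Mishra and R. Molinaro, \emph{Estimates on the generalization error of physics-informed neural networks for approximating PDEs}, IMA J. Numer. Anal. \textbf{43} (2023), 1--43.
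\bibitem{MFDL} A. Mukherjee, M. Fitzsimmons, D. C. Del Rey Fern\'andez, and J. Liu, \emph{Rigorous error certification for neural PDE solvers: from empirical residuals to solution guarantees}, arXiv:2603.19165.
\bibitem{Nash} J. Nash, \emph{Continuity of solutions of parabolic and elliptic equations}, Amer. J. Math. \textbf{80} (1958), 931--954.
\bibitem{Pinkus} A. Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numer. \textbf{8} (1999), 143--195.
\bibitem{RPK} M. Raissi, P. Perdikaris, and G. E. Karniadakis, \emph{Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys. \textbf{378} (2019), 686--707.
\bibitem{ZMM} M. Zeinhofer, R. Masri, and K.-A. Mardal, \emph{A unified framework for the error analysis of physics-informed neural networks}, arXiv:2311.00529.
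\end{thebibliography}

\end{document}
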